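\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Kraft's Inequality for Finitely Extendable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kraft's inequality holds for codes that remain decodable however many
codewords are concatenated. We ask what is left of it when only $n$
codewords are concatenated. For codewords of at most $L$ bits we show that
the largest Kraft sum is $L^{1/n}$ up to absolute constant factors, so
McMillan's counting bound has the right order for every $n$. The optimal
expected length for a block of $k$ symbols from a non-uniform memoryless
source becomes $kH-\frac{1}{2n}\log k+O(1)$, and the MDL penalty for $d$
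parameters becomes $(\frac d2-\frac1n)\log k+O(1)$. The known results for
one-to-one codes and prefix codes are the two extreme cases. We also show
that Kraft's inequality holds exactly once $n$ is of order $L^2$, although
unique decodability may first fail at an $n$ that is exponential in $L$.
\end{abstract}

\section{Introduction}

The minimum description length (MDL) principle identifies codes with
probability distributions by means of Kraft's inequality. Harremo\"es
\cite{Har} has argued that this identification rests on extendability. He
showed that the inequality characterizes the length functions that can be
approximated by codes for arbitrarily long blocks, and he remarked that it
no longer characterizes decodability when the length is fixed. This leaves
a quantitative question. How far must a code be extendable before it obeys
Kraft's inequality, and how much is gained by stopping earlier?

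Suppose that $n$ records are encoded separately with the same code and
written into one file without separators. The decoder can see where the file
ends. For $n=1$ this information is worth a logarithmic number of bits, as
is well known from the theory of one-to-one codes \cite{AO,SV}. For
$n\geq2$ it is not clear that it is worth anything. No encoder knows the
length of the file, and the decoder has to recover $n-1$ boundaries from
this single number.

Our first result is that the whole logarithmic gain survives and is shared
equally among the $n$ records. The codes that achieve this satisfy a
modified Kraft inequality, which for log-concave length profiles is also
necessary up to a bounded number of bits. From it we obtain the redundancy
and the minimax regret for every $n$.

Our second result concerns large $n$. With codewords of at most $L$ bits a
gain is still possible at $n=L$. It is negligible when $n$ is a large
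multiple of $L\log L$, and it is exactly zero when $n$ is a large multiple
of $L^2$. McMillan's argument \cite{McM,Kar} gives the last conclusion only
for $n$ exponential in $L$.

Earlier extensions of McMillan's theorem treat constrained sources
\cite{DL}, refinements of codes \cite{Fol} and finite-state encoders
\cite{Mer}, always for messages of unbounded length. Sets whose $n$-fold
products are distinct have been studied in finite groups \cite{OS,BT}.
For the opposite defect, a uniquely decodable code with Kraft sum below one,
Chandelkar and Chadha \cite{CC} recently found a witness of length
$O(L^2)$. We are not aware of an earlier construction with unbounded Kraft
sum for any $n\geq2$.

Section \ref{sec:pre} contains definitions and known facts. The modified
Kraft inequality is stated in Section \ref{sec:short} and applied to
description lengths in Section \ref{sec:mdl}. Section \ref{sec:long} treats
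large $n$ and does not depend on the two sections before it. The theorems
are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Extendable codes}

A \emph{code} $\kappa$ maps a finite alphabet $\mathbb{A}$ to non-empty
binary words, and $\ell(a)$ is the length of $\kappa(a)$. A \emph{message}
is a finite sequence of symbols, and its image is the concatenation of their
codewords. We call $\kappa$ \emph{$n$-extendable} if different messages of
$n$ symbols have different images. Padding shows that such a code is
$m$-extendable for all $m\leq n$.

Suppose that two messages $u$ and $v$ have different first symbols and the
same image. Then $uv$ and $vu$ are different messages with the same number
of symbols and the same image. For an $n$-extendable code this forces
\begin{equation}
|u|+|v|>n.\label{eq:swap}
\end{equation}
In particular, a code is uniquely decodable if and only if it is
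$n$-extendable for every $n$.

\subsection{McMillan's bound}

The \emph{profile} of an integer valued function $\ell$ on $\mathbb{A}$ is
\[
f(t)=2^{-t}\,\#\{a\mid\ell(a)=t\},
\]
and its \emph{Kraft sum} is $\sum_tf(t)$. There are only $2^t$ words of
length $t$, so the $n$-fold convolution of the profile of an $n$-extendable
code satisfies
\begin{equation}
f^{*n}(t)\leq1.\label{eq:conv}
\end{equation}
Let $K_n(L)$ denote the largest Kraft sum of an $n$-extendable code whose
codewords have at most $L$ bits. Summing (\ref{eq:conv}) over $t$ gives
\begin{equation}
K_n(L)^n\leq nL.\label{eq:mcm}
\end{equation}
The usual proof of McMillan's theorem \cite{Kar} consists of letting $n$
tend to infinity in (\ref{eq:mcm}).

\begin{example}
The code $\{0,1,001\}$ has Kraft sum $9/8$. It is 3-extendable, but it is
not 4-extendable because $001\cdot0\cdot0\cdot1=0\cdot0\cdot1\cdot001$.
\end{example}

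\subsection{One-to-one codes}

Logarithms are to base 2. We write $\mathcal{L}_n(P)$ for the least expected
length of an $n$-extendable code under the distribution $P$. Szpankowski and
Verd\'u \cite{SV} proved that if $P$ has finite support and is not uniform
on it, then
\begin{equation}
\mathcal{L}_1(P^k)=kH(P)-\tfrac12\log k+O(1).\label{eq:sv}
\end{equation}
For prefix codes there is no logarithmic term. In universal coding with $d$
parameters, prefix codes pay $\frac d2\log k$ \cite{Ris} and one-to-one
codes pay $(\frac d2-1)\log k$ \cite{KS,BF}.

\section{Kraft's inequality for short messages}\label{sec:short}

\subsection{The largest Kraft sum}

\begin{thm}\label{thm:max}
For all positive integers $n$ and $L$,
\[
\frac{L}{700n^2}\leq K_n(L)^n\leq nL.
\]
For $n\geq2$ the lower bound is achieved by a code for which no message of
at most $n$ symbols shares its image with another message of any length.
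\end{thm}

Thus $K_n(L)/L^{1/n}$ lies between two positive absolute constants, and the
decoder need not be told the number of records.

The construction uses the content of a word as a ruler. Among the blocks of
a certain length near the beginning of a word we call the lexicographically
least one the \emph{anchor}. Two codewords that start close to each other in
the same string have the same anchor. Given the distance from the start to
the anchor, we allow about $\beta$ consecutive values for the distance from
the anchor to the end, and different starts get different values. This
makes the Kraft sum about $\beta$. Two competing parsings of a string drift
apart by a factor of about $\beta$ per codeword, and they cannot meet again
while they still agree on the anchors. With $\beta^n$ of order $L/n^2$ they
agree on the first $n$ anchors.

Selecting the least block in a window is the device known as winnowing or
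minimizers \cite{SWA,Rob}. The rule that links starts to ends is modelled on
the de Bruijn graph.

For $n=1$ the following upper bound is essentially that of Alon and Orlitsky
\cite{AO}.

\begin{cor}\label{cor:save}
For $h\geq2$ the supremum of $H(P)-\mathcal{L}_n(P)$ over all finitely
supported $P$ with $H(P)\leq h$ lies between
\[
\frac1n\log\frac{h}{2800n^2}\quad\text{and}\quad\frac1n\log(\mathrm{e}nh).
\]
\end{cor}

\subsection{Prescribed codeword lengths}

Applications require codes with given lengths. The relevant condition
involves both the sum and the maximum of the profile. We call a profile
\emph{log-concave} if its support is an interval of integers on which its
logarithm is concave.

\begin{thm}\label{thm:kraft}
Let $0<F\leq K$ satisfy
\begin{equation}
K^{n-1}F\leq1.\label{eq:kraft}
\end{equation}
Assume that the values of $\ell$ are integers greater than $K/F$, and that
its profile is bounded by a unimodal function $\varphi$ on $\mathbb{Z}$ with
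$\sum\varphi\leq K$ and $\max\varphi\leq F$. Then $\ell+9$ is the length
function of an $n$-extendable code.

Conversely, if an $n$-extendable code has length function $\ell$ and a
log-concave profile, then the sum $K$ and the maximum $F$ of the profile of
$\ell+11$ satisfy (\ref{eq:kraft}).
\end{thm}

For $n=1$ inequality (\ref{eq:kraft}) says that there are enough words of
each length, and for $n\to\infty$ it turns into Kraft's inequality.

We will use the theorem in the following form. Suppose that the profile of
$\ell_0$ has a unimodal bound with sum at most $B$ and maximum at most
$B/W$, where $W\geq1$. Put
\begin{equation}
r=\left\lceil\log B-\tfrac1n\log W\right\rceil.\label{eq:shift}
\end{equation}
If $\ell_0+r>W$, then the theorem applies to $\ell_0+r$ with $K=2^{-r}B$ and
$F=K/W$, and gives a code with lengths $\ell_0+r+9$. So lengths that are
spread over $W$ values can be shortened by about $\frac1n\log W$ bits.

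\section{Description lengths}\label{sec:mdl}

A record is now a block $x$ of $k$ letters from a finite set $\mathcal{X}$.
The terms $O(1)$ in this section are bounded uniformly in $n$ as
$k\to\infty$.

\subsection{A known source}

\begin{thm}\label{thm:iid}
Let $P$ be a non-uniform distribution with support $\mathcal{X}$. Then
\[
\mathcal{L}_n(P^k)=kH(P)-\frac{1}{2n}\log k+O(1).
\]
Moreover, there is an $n$-extendable code with
$\ell(x)\leq-\log P^k(x)-\frac1{2n}\log k+O(1)$ for every block $x$.
\end{thm}

Comparison with (\ref{eq:sv}) shows that $n$ separate encoders lose only a
bounded number of bits each against the best joint encoding of the whole
file.

\subsection{Exponential families}

Consider a $d$-dimensional exponential family with support $\mathcal{X}$.
Let $P^\mu$ be the element under which the sufficient statistic has mean
$\mu$, extended to blocks by independence. Let $\bar x$ be the average of
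the statistic over the block $x$, so that $P^{\bar x}$ is the maximum
likelihood distribution. For a compact subset $\Theta$ of the open mean
value range we define the minimax regret
\[
R_n(k)=\min_\kappa\ \max_{x:\,\bar x\in\Theta}
\left(\ell(x)+\log P^{\bar x}(x)\right),
\]
where $\kappa$ ranges over the $n$-extendable codes on $\mathcal{X}^k$.

\begin{thm}\label{thm:regret}
If $\Theta$ has interior points and the gradient of $\mu\mapsto H(P^\mu)$
does not vanish on $\Theta$, then
\[
R_n(k)=\left(\frac d2-\frac1n\right)\log k+O(1).
\]
\end{thm}

\begin{example}
Take the Bernoulli family with $\Theta=[0.1,0.4]$. Up to bounded terms the
regret is $-\frac12\log k$ for one record, zero for two records, and
$\frac16\log k$ for three. With two records, the end of the file pays for
both unknown parameters.
\end{example}

\section{When does Kraft's inequality return?}\label{sec:long}

For fixed $L$ and large enough $n$, every $n$-extendable code is uniquely
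decodable. This may take a long time.

\begin{example}
Let $L$ be even and let $b_0,\dots,b_N$ be the words of length $L/2$. The
code
\[
\{b_0,\ b_0b_1,\ b_1b_2,\ \dots,\ b_{N-1}b_N,\ b_N\}
\]
is not uniquely decodable, since $b_0b_1\cdots b_N$ has two parsings. Two
parsings can separate only through $b_0$ and $b_0b_1$, and then both are
forced until $b_N$ is reached. Hence the code is $n$-extendable for all
$n<2^{L/2-1}$.
\end{example}

Kraft's inequality returns much sooner.

\begin{thm}\label{thm:long}
Let $s$ be a positive integer and let $n\geq650sL$. Then
\[
K_n(L)^m\leq2mL
\]
for every positive integer $m\leq\mathrm{e}^{s/4}/4$. If
$n\geq15000L^2$, then $K_n(L)=1$.
\end{thm}

The proof shows that a code which can decode all messages of $n$ symbols can
decode most messages whose length is exponential in $n/L$.

The quantity $n\log K_n(L)$ measures the gain for the whole file. Theorem
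\ref{thm:max} shows that it is of order $\log L$ for
$n\leq L^{1/2-\varepsilon}$. Taking $s$ and $m$ as large as possible in
Theorem \ref{thm:long} bounds it by $650(s+1)L\log(2mL)/m$. This is less
than $1/L$ when $L\geq2$ and $n\geq CL\log L$, for an absolute constant $C$.
The next example shows that this threshold is correct up to the factor
$\log L$. It uses the non-overlapping codes of Gilbert \cite{Gil}.

\begin{example}\label{ex:overlap}
Let $6\leq n\leq L$ and $r=\lceil\log2n\rceil$. Consider the words
$0^r1x1$ of length $n$ in which $x$ does not contain $0^r$. Their Kraft sum
is at least $2^{-r-2}(1-n2^{-r})\geq1/(32n)$, and two occurrences of such
words in a string cannot overlap. Add the codewords $0$ and $1$.

Two parsings of a string into $n$ codewords use equally many long words. If
the parsings differ, then the second one uses a long word and also spells
out a long word of the first one bit by bit. That takes at least $n+1$
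codewords. So the code is $n$-extendable, and $K_n(L)^n\geq33/32$.
\end{example}

\section{Discussion}

The usual MDL penalty is the limit of a sequence of penalties indexed by the
number of records that must be decodable together. In this sense the
extendability required in \cite{Har} has a definite price: passing from $n$
records to arbitrarily many costs $\frac1n\log k$ bits per record in the
setting of Theorem \ref{thm:regret}.

We have not optimized the constants, and some questions remain open. For
$L\geq6$ the least $n$ with $K_n(L)=1$ lies between $L$ and $15000L^2$ by
Example \ref{ex:overlap} and Theorem \ref{thm:long}, but we do not know its
order. We do not know whether $K_n(L)/L^{1/n}$ converges for fixed
$n\geq2$. Nor do we know whether (\ref{eq:conv}) is sufficient, up to a
bounded number of bits, for arbitrary profiles.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:max}}

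We describe the construction in enough generality to cover Theorem
\ref{thm:kraft} as well. Fix positive integers $G$ and $M$ and a real number
$\beta\geq1$ with
\begin{equation}
\beta+\beta^2+\dots+\beta^{n-1}\leq G,\label{eq:guard}
\end{equation}
and put $S=M+3G$. Positions in a word are numbered from 0.

Given a word with at least $S$ bits, arrange its first $S$ bits on a circle
and read the $S$ blocks of $G$ consecutive bits. If these blocks are all
different, the \emph{anchor} of the word is the starting position of the
lexicographically least block. Otherwise the word has no anchor.

Fix also a finite prefix-free family of \emph{labels} $h_j$, which may
consist of the empty word alone, and an integer $L_j$ for each label. For
integers $0\leq z<\beta M$ put
\[
\delta(z)=z-\lfloor z/\beta\rfloor.
\]
Call $(j,z)$ \emph{admissible} if $L_j-\delta(z)\geq2S+|h_j|$. For such a
pair let $\mathcal{C}_{j,z}$ be the set of words that
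\begin{itemize}
\item have length $L_j-\delta(z)$,
\item have anchor $G+\lfloor z/\beta\rfloor$, and
\item contain $h_j$ starting $S$ positions after the anchor.
\end{itemize}
For these words the length minus the anchor equals $L_j-G-z$.

\begin{lem}\label{lem:anchor}
The sets $\mathcal{C}_{j,z}$ are disjoint and their union is an
$n$-extendable code. The Kraft sum of $\mathcal{C}_{j,z}$ is at least
\[
2^{-|h_j|}\,\frac{1-S^22^{-G-1}}{S}.
\]
\end{lem}

\begin{IEEEproof}
A codeword determines its anchor, then its label $h_j$, and then $z$. So the
sets are disjoint.

Take a uniformly random word of length $L_j-\delta(z)$. Equality of the
cyclic blocks at two different positions $i$ and $i+b$ consists of the $G$
equations $x_p=x_{p+b}$ for $i\leq p<i+G$, with indices modulo $S$. The
cycles of $p\mapsto p+b$ are cosets of a non-trivial subgroup of
$\mathbb{Z}_S$, and none of them fits into $G\leq S/3$ consecutive
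positions. Hence the equations are linearly independent and hold with
probability $2^{-G}$. An anchor therefore exists with probability at least
$1-S^22^{-G-1}$, and by rotation all its positions are equally likely. The
label lies outside the first $S$ bits. This proves the bound on the Kraft
sum.

Next suppose that two codewords occur in a string at positions $p$ and $p'$
with $p\leq p'\leq p+G$. Their least blocks lie in $[p+G,p+S-G)$ and
$[p'+G,p'+S-G)$. Both blocks therefore lie in both of the windows $[p,p+S)$
and $[p',p'+S)$. If their positions were different, each block would be
strictly smaller than the other. So the two anchors are at the same position
of the string. The labels then start at the same position too, and they are
equal because the family is prefix-free.

Finally consider two parsings of a string into $n$ codewords. Let
$\Delta_i$ be the end of the $i$th codeword in the second parsing minus its
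end in the first, so that $\Delta_0=\Delta_n=0$. Let $z$ and $z'$ be the
parameters of the $i$th codewords in the first and second parsing. If
$|\Delta_{i-1}|\leq G$, these codewords share anchor and label, and hence
\[
\Delta_{i-1}=\lfloor z/\beta\rfloor-\lfloor z'/\beta\rfloor,
\qquad\Delta_i=z-z'.
\]
It follows that $|\Delta_i|\leq\beta(|\Delta_{i-1}|+1)$, and that
$\Delta_i=0$ implies $\Delta_{i-1}=0$. By the first fact, induction and
(\ref{eq:guard}), we have $|\Delta_i|\leq\beta+\dots+\beta^i\leq G$ for all
$i<n$. The second fact can thus be applied for $i=n,n-1,\dots,1$. All
$\Delta_i$ vanish and the parsings are equal.
\end{IEEEproof}

We now prove the theorem. The upper bound is (\ref{eq:mcm}). For $n=1$ we
can use all words of at most $L$ bits, and for $L<120n^2$ we can use
$\{0,1\}$. So let $n\geq2$ and $L\geq120n^2$, and put
\begin{gather*}
\beta=\left(\frac{L}{120n^2}\right)^{1/n},\qquad
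\sigma=1+\beta+\dots+\beta^{n-1},\\
G=\lceil10\sigma\rceil,\qquad M=3nG.
\end{gather*}
We use the empty label only, with $L_1=L$.

Since $n\leq\sigma\leq n\beta^n$ and $G\leq11\sigma$, we have
$S=3(n+1)G\leq50n^2\beta^n=5L/12$ and
\[
0\leq\delta(z)\leq(\beta-1)M+1\leq33n(\beta^n-1)+1<\frac{L}{3n}.
\]
Thus $L-\delta(z)>5L/6\geq2S$, and all values of $z$ are admissible. There
are at least $\beta M$ of them. From $n\leq G/10$ and $G\geq20$ we get
$nS^2\leq G^5/40\leq2^G$. By Lemma \ref{lem:anchor} the Kraft sum $K$
satisfies
\[
K^n\geq\beta^n\left(\frac{n}{n+1}\right)^n\left(1-\frac1{2n}\right)^n
\geq\frac{\beta^n}{2\mathrm{e}}\geq\frac{L}{700n^2}.
\]

All codeword lengths lie in $(L-L/(3n),L]$. The image of a message of
$m\leq n$ symbols therefore has length in $((m-1)L,mL]$, and the image of a
longer message has length greater than $nL$. This gives the last assertion.

\subsection{Proof of Corollary \ref{cor:save}}

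Let $N$ be the length of the image of $n$ independent symbols under an
optimal code. We may assume $\mathcal{L}_n(P)\leq H(P)$, so that
$\mathrm{E}N\leq nh$. A positive integer variable has entropy at most
$\log(\mathrm{e}\,\mathrm{E}N)$. The image determines the message, so
\[
nH(P)\leq\mathrm{E}N+H(N)\leq n\mathcal{L}_n(P)+\log(\mathrm{e}nh).
\]
For the lower bound take the code of Theorem \ref{thm:max} with
$L=\lfloor h/2\rfloor\geq h/4$, let $K$ be its Kraft sum, and put
$P(a)=2^{-\ell(a)}/K$. Then $H(P)\leq L+1\leq h$ and
$H(P)-\mathrm{E}\ell=\log K$.

\subsection{Proof of Theorem \ref{thm:kraft}}

For $n=1$ the first assertion follows from $f\leq F\leq1$, so let $n\geq2$.
Put $W=\lfloor K/F\rfloor$ and $\beta=W^{1/n}$. The intervals
$I_j=(jW,(j+1)W]$ with $j\geq1$ cover the values of $\ell$. Let $F_j$ be the
maximum of the profile on $I_j$.

Leave aside the interval that contains a mode of $\varphi$ and its two
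neighbours. For every other interval, $F_j$ is at most the average of
$\varphi$ over the adjacent interval on the side of the mode. Hence
$\sum F_j\leq K/W+3F\leq5F$. By (\ref{eq:kraft}) the numbers
\[
w_j=\frac{WF_j}{8\beta}
\]
have sum at most $\frac58K^{1-1/n}F^{1/n}\leq1$. In particular the Kraft sum
of $\ell$ is at most $W\sum F_j\leq8\beta$. If $\beta\leq64$, there is a
prefix code with lengths $\ell+9$.

Let $\beta>64$ and put $G=M=\lceil W/(\beta-1)\rceil$. Then
(\ref{eq:guard}) holds and $64<G\leq2W/\beta$. It follows that
\[
S=4G\leq8W/\beta\leq W/8,\qquad S^22^{-G-1}\leq\tfrac12.
\]
For the indices with $F_j>0$ choose prefix-free labels of lengths
\[
|h_j|=\left\lceil-\log\frac{w_j+2^{-j}}{2}\right\rceil.
\]
Then $|h_j|\leq j+1$ and $2^{-|h_j|}\geq w_j/4$. Put $L_j=(j+1)W+9$.

The function $\delta$ starts at 0, increases in steps of 0 or 1, and reaches
at least $(\beta-1)M\geq W$. So for each $t\in I_j$ there is a $z$ with
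$L_j-\delta(z)=t+9$. The pair $(j,z)$ is admissible because
$t+9\geq W/4+j+1$. By Lemma \ref{lem:anchor} the number of words in
$\mathcal{C}_{j,z}$ is at least
\[
2^{t+9}\cdot\frac{w_j}{4}\cdot\frac{\beta}{16W}=2^tF_j.
\]
This is enough for all symbols with $\ell(a)=t$.

For the converse let $K$ and $F=f(t_0)$ be the sum and the maximum of the
profile $f$ of $\ell$ itself. Put $D=\lceil2K/F\rceil\leq3K/F$. Unimodality
gives $f(t_0\pm D)\leq K/D\leq F/2$, and log-concavity then gives
$f(t_0\pm i)\leq2F\,2^{-i/D}$ for all $i\geq0$. Since
$\sum_{i\geq0}i2^{-i/D}\leq4D^2$, a variable $T$ with distribution $f/K$
satisfies
\[
\mathrm{E}|T-t_0|\leq16FD^2/K\leq144K/F.
\]
By Markov's inequality, a sum of $n$ independent copies of $T$ lies within
$288nK/F$ of $nt_0$ with probability at least $1/2$. This range contains at
most $577nK/F$ integers, and by (\ref{eq:conv}) each has probability at most
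$K^{-n}$. Hence $K^{n-1}F\leq1154n\leq2^{11n}$. Adding 11 to $\ell$ divides
both $K$ and $F$ by $2^{11}$.

\subsection{Proof of Theorem \ref{thm:iid}}

An $n$-extendable code on $\mathcal{X}^k$ yields a one-to-one code on
$\mathcal{X}^{nk}$. Therefore (\ref{eq:sv}) gives
\[
n\mathcal{L}_n(P^k)\geq nkH(P)-\tfrac12\log(nk)-O(1),
\]
which is the lower bound.

For the upper bound we use Nagaev's theorem \cite{Nag}. Consider a
standardized sum of $k$ independent copies of a variable with variance
$\sigma^2>0$ and third absolute central moment $\rho$. The theorem states
that its distribution function at $y$ differs from the standard normal one
by at most $A\rho\sigma^{-3}k^{-1/2}(1+|y|)^{-3}$, where $A$ is an absolute
constant. For each fixed $b$ it follows that
\begin{multline}
P^k\left\{x:\left|t+\log P^k(x)\right|\leq b\right\}\\
\leq\frac{C}{\sqrt k}\left(1+\frac{|t-kH(P)|}{\sqrt k}\right)^{-3}
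\label{eq:local}
\end{multline}
for all $t$. The same $C$ works for all $P$ in a compact set of non-uniform
distributions with support $\mathcal{X}$.

Put $\ell_0(x)=\lceil-\log P^k(x)\rceil$. Since $2^{-\ell_0}\leq P^k$, the
profile of $\ell_0$ is bounded by the right side of (\ref{eq:local}) with
$b=1$. We can thus use (\ref{eq:shift}) with a constant $B$ and
$W=\sqrt k$. The least value of $\ell_0$ grows linearly in $k$, so
$\ell_0+r>W$ for all $k$ above a bound that does not depend on $n$. The
resulting code has the stated lengths.

\subsection{Proof of Theorem \ref{thm:regret}}

Here $c$ and $C$ denote positive constants that depend only on the family
and on $\Theta$, and $k$ is large. Write $H(\mu)$ for the entropy of one
letter under $P^\mu$. No $P^\mu$ with $\mu\in\Theta$ is uniform, because
such a $\mu$ would be a critical point of $H$. So (\ref{eq:local}) holds
uniformly on $\Theta$.

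Let $\{\mu_i\}$ be a maximal $k^{-1/2}$-separated subset of $\Theta$. A
neighbourhood of $\Theta$ is covered by finitely many boxes, on each of
which some partial derivative of $H$ is bounded away from zero. Hence the
part of this neighbourhood where $H$ lies in a given interval of length
$\eta$ has volume at most $C\eta$. The open balls of radius $k^{-1/2}/2$
around the $\mu_i$ are disjoint, and $H$ varies by at most $Ck^{-1/2}$ on
each. Consequently, for any interval of length $k^{-1/2}$, at most
$Ck^{(d-1)/2}$ indices $i$ have $H(\mu_i)$ in that interval.

For $\bar x\in\Theta$ put $\ell_0(x)=\lceil-\log P^{\bar x}(x)\rceil$. Some
$\mu_i$ lies within $k^{-1/2}$ of $\bar x$, and for this point
\[
0\leq\log\frac{P^{\bar x}(x)}{P^{\mu_i}(x)}
=kD\left(P^{\bar x}\Vert P^{\mu_i}\right)\leq C,
\]
where $D$ is the information divergence for one letter. By
(\ref{eq:local}) the contribution of these blocks to the profile at $t$ is
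at most
\[
\frac{C}{\sqrt k}\sum_i\left(1+\frac{|t-kH(\mu_i)|}{\sqrt k}\right)^{-3}
\leq Ck^{d/2-1}.
\]
For all other blocks put
$\ell_0(x)=\lceil k\log|\mathcal{X}|+\log k\rceil$. They contribute at most
$1/k$. All values of $\ell_0$ lie in an interval $[ck,Ck]$, and the function
that equals $Ck^{d/2-1}$ on this interval and zero elsewhere is a unimodal
bound. Now (\ref{eq:shift}) with $W=ck/2$ and $B=Ck^{d/2}$ gives a code with
regret at most $(\frac d2-\frac1n)\log k+C$.

For the lower bound choose $ck^{d/2}$ disjoint balls of radius $Ck^{-1/2}$
in $\Theta$. By Chebyshev's inequality we can take the radius so that, under
the distribution at the centre of a ball, $\bar x$ falls in that ball with
probability at least $1/2$. Therefore
\[
\sum_{x:\,\bar x\in\Theta}P^{\bar x}(x)\geq ck^{d/2}.
\]
Restrict an optimal code to the blocks with $\bar x\in\Theta$. Its Kraft sum
is at least $c\,2^{-R_n(k)}k^{d/2}$. By the upper bound just proved, its
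codewords have at most $Ck$ bits. Hence (\ref{eq:mcm}) gives
\[
c\,2^{-R_n(k)}k^{d/2}\leq(Cnk)^{1/n},
\]
and $(Cn)^{1/n}$ is bounded in $n$.

\subsection{Proof of Theorem \ref{thm:long}}

Take an $n$-extendable code with codewords of at most $L$ bits and Kraft sum
$K$, and identify symbols with their codewords. We will find a set of
messages of $m$ codewords that carries half of the Kraft weight and on which
$\kappa$ is injective.

\emph{Levels.} As in the Sardinas--Patterson test \cite{SP}, we follow the
string by which one parsing is ahead of another. The \emph{level}
$\lambda(y)$ of a string $y$ is the least value of $|u|+|v|$ over non-empty
messages $u$ and $v$ that have different first codewords and satisfy
$\kappa(u)=\kappa(v)y$. It is infinite if there is no such pair. By
(\ref{eq:swap}) the empty string has level greater than $n$. Appending a
codeword $w$ to $v$ shows that
\begin{equation}
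\lambda(y')\leq\lambda(y)+1\quad\text{if }y=wy'\text{ or }w=yy'.
\label{eq:step}
\end{equation}

Draw a codeword $w$ with probability $2^{-|w|}/K$, let $\bar\ell$ be its
mean length, and put
\[
g=\lceil10L/\bar\ell\rceil+1\leq12L/\bar\ell.
\]
Since $(n-1)/(2sg)\geq27\bar\ell$, the set $\{2,\dots,n\}$ contains at least
$26\bar\ell$ disjoint intervals of $2sg$ integers. A codeword $w$ has fewer
than $|w|$ non-empty proper suffixes. So for one of these intervals, say
$J$, the number $\alpha(w)$ of such suffixes with level in $J$ satisfies
$\mathrm{E}\alpha(w)\leq1/26$.

\emph{Exceptional messages.} Call a message \emph{exceptional} if it
contains one of the following patterns.
\begin{enumerate}
\item A run of $s$ consecutive groups of $g$ codewords, such that in at
least $s/2$ of the groups the first $g-1$ codewords have total length less
than $L$.
\item A run of at most $sg+1$ consecutive codewords over which the sum of
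$\min(\alpha(w),2g)$ is at least $sg/2$.
\end{enumerate}
Draw the $m$ codewords of a message independently, and fix the place where a
pattern starts.

We have $\mathrm{e}^{-t}\leq1-t/2$ on $[0,1]$. The probability that $g-1$
codewords have total length less than $L$ is therefore at most
\[
\mathrm{e}\left(\mathrm{E}\,\mathrm{e}^{-|w|/L}\right)^{g-1}
\leq\mathrm{e}^{1-(g-1)\bar\ell/(2L)}\leq\mathrm{e}^{-4}.
\]
So the first pattern has probability at most
$2^s\mathrm{e}^{-2s}\leq\mathrm{e}^{-s}$.

The variable $Z=\min(\alpha(w),2g)/(2g)$ lies in $[0,1]$ and has mean at
most $1/(52g)$. Hence
\[
\mathrm{E}\,\mathrm{e}^{2Z}\leq1+\frac{\mathrm{e}^2-1}{52g}
\leq\mathrm{e}^{1/(8g)}.
\]
The second pattern requires a sum of $sg+1\leq2sg$ independent copies of $Z$
to reach $s/4$. Its probability is at most
$\mathrm{e}^{-s/2}\mathrm{e}^{s/4}=\mathrm{e}^{-s/4}$.

Summing over the starting places, the message is exceptional with probability
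at most $2m\mathrm{e}^{-s/4}\leq1/2$.

\emph{Collisions.} We claim that if two different messages have the same
image, then one of them is exceptional. Call a boundary between codewords a
\emph{cut}. Splitting the image at the common cuts, we find different
submessages $u$ and $v$ with the same image and no common interior cut.
Their first codewords differ.

Let $p_1<\dots<p_N$ be the interior cuts of $u$ and $v$ taken together. Each
$p_i$ belongs to one of the parsings and lies strictly inside a codeword of
the other. Let $y_i$ be the part of that codeword to the right of $p_i$, and
let $w_i$ be the codeword that starts at $p_i$. If $p_i$ and $p_{i+1}$
belong to the same parsing, then $y_i=w_iy_{i+1}$. Otherwise
$w_i=y_iy_{i+1}$. Moreover $y_N=w_N$. From (\ref{eq:step}) we get
\[
\lambda(y_1)=2,\qquad\lambda(y_{i+1})\leq\lambda(y_i)+1,\qquad
\lambda(y_N)\geq n.
\]
Consider the first cut at which the level reaches $\max J$, together with
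the $2sg-1$ cuts before it. These cuts exist because $\min J\geq2$, and all
their levels lie in $J$.

At least $sg$ of them belong to one parsing, say $u$, and at most $sg$
belong to $v$. Take the first $sg$ that belong to $u$. They are consecutive
cuts of $u$, and they lie inside at most $sg+1$ consecutive codewords of
$v$. Divide them into $s$ consecutive groups of $g$ cuts, and call a group
\emph{tight} if it lies inside a single codeword of $v$.

If at least $s/2$ groups are tight, then the codewords of $u$ that start at
these $sg$ cuts form the first pattern. Otherwise at least $sg/2$ of the
cuts belong to groups that are not tight. A codeword $w$ of $v$ meets at
most two such groups. It also contains at most $\alpha(w)$ of the cuts,
because different cuts give different suffixes with level in $J$. Hence $v$
contains the second pattern, and the claim is proved.

\emph{Counting.} The messages that are not exceptional have different
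images, each of at most $mL$ bits. The sum of $2^{-|\kappa(u)|}$ over these
messages is therefore at most $mL$. The same sum equals $K^m$ times their
probability, so $K^m\leq2mL$.

Finally let $n\geq15000L^2$. We may take $s=23L$ and $m=8^{L+1}$, since
$4m\leq2^{8L}\leq\mathrm{e}^{s/4}$. The Kraft sum is a multiple of $2^{-L}$.
If $K>1$, then
\[
K^m\geq\left(1+2^{-L}\right)^m\geq2^{8\cdot4^L}>2^{4L+4}\geq2mL,
\]
which is a contradiction. Thus $K\leq1$, and the code $\{0,1\}$ attains
equality.

\end{document}
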